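# Limits on Excitation in the Inverse Power Flow Problem for Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** The inverse power flow problem asks for the topology and line impedances of a network, given phasors measured at $n+1$ of its nodes. Yuan, Low, Ardakanian and Tomlin solved it for single-phase radial networks with resistive and inductive lines, no shunts, and unloaded hidden nodes of degree at least three, provided the voltage data have full rank. This paper determines how far that hypothesis can be relaxed when one fixed excitation must identify every such network. For prescribed voltages, measured relative to a reference node, rank $n$ is necessary. For prescribed currents and exact data, three generic snapshots suffice. This saving is paid for in precision. If all impedance magnitudes lie in a fixed interval $[1,\Lambda]$ with $\Lambda\ge3$, then any $K$ snapshots of currents bounded by one amplify worst-case voltage errors by at least $2^{n/(2K)}/(2n^{3/2})$. Gaussian currents achieve $n^C2^{Cn/K}$ for $C\le K\le n$, where $C$ depends only on $\Lambda$. In this class, order $n/\log n$ snapshots are therefore necessary and sufficient for polynomial error amplification.

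**Index Terms—** Inverse power flow problem, hidden nodes, Kron reduction, persistency of excitation, lower bounds.

## I. Introduction

Distribution networks are metered at the substation and at customers, but seldom at the junctions in between. An operator who needs a model of a feeder must therefore infer nodes that are never observed. The inverse power flow (IPF) problem of [1] makes this task precise. The solution in [1] first estimates the Kron-reduced admittance matrix and then reverses the Kron reduction using the tree structure.

The first step needs a voltage record of full rank, and hence as many distinct steady states, or *snapshots*, as there are meters. In return, the guarantee holds for every admissible network. The requirement looks wasteful, because a radial network has fewer than $2n$ impedances and each snapshot supplies $n$ equations. It is also restrictive, because distribution data often have low rank [6].

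In this paper we ask how much of the requirement can be removed while keeping a guarantee for all networks. Under the network assumptions of [1], the answer has three parts.

*1) Prescribed voltages.* Only the common voltage offset can be discarded. Every record of relative voltages of rank below $n$ draws identical currents from two radial networks with different topologies (Theorem 1).

*2) Prescribed currents, exact data.* Almost every choice of three current snapshots identifies all radial networks simultaneously, with no exceptional impedance values (Theorem 2).

*3) Prescribed currents, noisy data.* For impedance magnitudes in a fixed range $[1,\Lambda]$ with $\Lambda\ge3$, the best worst-case error amplification with $K$ snapshots is $2^{\Theta(n/K)}$. This holds from a sufficiently large constant $K$ up to $K=n/(8\log_2 n)$ (Theorems 3 and 4). Thus polynomial conditioning allows the number of snapshots in [1] to be reduced by a factor of order $\log n$, and no more.

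The third part is our main result. Section II reviews earlier work. Section III formulates the problem and treats prescribed voltages. Sections IV and V treat prescribed currents without and with noise, and Section VI concludes.

## II. Related Work

Radial networks with hidden nodes can be recovered from the Kron-reduced admittance matrix [1], from effective impedances [2], or from second moments under statistical assumptions on the loads [4]. The method of [1] is extended to three-phase networks with uniform lines in [3]. The probing method of [5] uses a probing matrix of full row rank.

More is known about data requirements when every node is measured. Bounds for sparse random graphs, including random trees, are proved in [7]. Rin et al. relate the number of snapshots to graph rigidity [8], and show that rank $n$ is necessary and sufficient when the graph is unrestricted [9]. Their necessity proof adds a rank-one matrix to the admittance matrix, which in general destroys radiality.

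These results leave two gaps. First, the lower bounds do not address radial networks with hidden nodes. Second, the sparse-recovery guarantees do not apply to such networks, whose Kron reductions can be dense. To our knowledge, no tight trade-off between snapshots and precision was known for this class.

We borrow several ideas. Section III uses the four-point relations of tree metrics [10]. Lemma 1 adapts Whiteley's vertex-splitting proof [12] of Gluck's rigidity theorem [11] to circulations in cubic graphs that need not be planar; a general rigidity theory for matroids appears in [13]. The counting step in Theorem 3 is the pigeonhole argument of coin weighing [14]. Lemma 2 is similar in spirit to the extraction of many independent conflicts between two phylogenetic trees in [16], and Lemma 3 uses a standard covering argument.

## III. IPF with Prescribed Voltages

### A. Problem formulation

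Write $[n]=\{1,\dots,n\}$ and $\mathbf i=\sqrt{-1}$. Let $\mathbf 1_S$ be the indicator vector of $S$, let $e_i=\mathbf 1_{\{i\}}$, and let $f(S)=\mathbf 1_S^Tf$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest modulus of an entry, and $\sigma_r$ for the $r$th largest singular value.

A set *separates* two points if it contains exactly one of them. Two sets *cross* if they are neither nested nor disjoint. A family of nonempty sets is *laminar* if no two members cross. Every laminar family on a set $P$ extends to a *binary hierarchy*: a laminar family that contains $P$, and in which every non-singleton member is the disjoint union of two members, its children.

**Assumption 1.** A *network* has measured nodes $0,1,\dots,n$, with $n\ge2$, and any number of unlabeled hidden nodes. As in [1]:

- 1.1 The underlying graph is a tree.
- 1.2 Hidden nodes have zero injection and degree at least 3.
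- 1.3 There are no shunts. Each line impedance is nonzero and has nonnegative real and imaginary parts.

The *cluster* of a line is the set $S\subseteq[n]$ of measured nodes that it separates from node 0. By Assumption 1.2, distinct lines have distinct nonempty clusters. The clusters form a laminar family, which determines the topology. Every laminar family containing all singletons arises in this way. Let $z_S$ be the impedance of the line with cluster $S$, and put $z_S=0$ if there is no such line.

Let $J\in\mathbb C^{n\times K}$ hold the currents injected at nodes $1,\dots,n$ in $K$ snapshots, with node 0 supplying the balance. Let $U\in\mathbb C^{n\times K}$ hold the voltages relative to node 0. The line with cluster $S$ carries the currents $J_S:=\mathbf 1_S^TJ$, so
$$U=ZJ,\qquad Z=\sum_S z_S\mathbf 1_S\mathbf 1_S^T. \tag{1}$$
The cluster indicators span $\mathbb C^n$, and so $x^HZx=\sum_Sz_S|x(S)|^2\ne0$ for $x\ne0$. Hence $Z$ is invertible. Its inverse is the Kron-reduced admittance matrix with row and column 0 deleted.

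We call a voltage matrix $U$ *universal* if different networks give different values of $Z^{-1}U$. We call a current matrix $J$ *universal* if different networks give different values of $ZJ$. By [1], $Z$ determines the network, so every $U$ of rank $n$ is universal.

**Example 1.** Let $n=2$. In one network, nodes 1 and 2 are joined to node 0 by lines of impedance 3. In another, all three nodes are joined to a hidden node by lines of impedance 1. Then
$$Z=\begin{bmatrix}3&0\\0&3\end{bmatrix},\qquad Z'=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$
The two networks agree on every snapshot in which nodes 1 and 2 have equal voltages.

### B. Necessity of the rank condition

We now show that every linear dependence among the voltages conceals a change of topology.

**Theorem 1.** *If $\operatorname{rank}U<n$, there are two networks with different topologies such that $Z^{-1}U=Z'^{-1}U$. Each has at most six hidden nodes, and all their lines have positive resistance and reactance. Hence $U$ is universal if and only if it has rank $n$.*

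*Proof.* Choose $w\ne0$ with $w^TU=0$. It suffices to construct networks with $Z'=Z+\lambda uu^T$, where $u=Zw$. Indeed, $J=Z^{-1}U$ then satisfies $u^TJ=w^TU=0$, so $Z'J=U$.

Put $w_0=-\sum_{i\ge1}w_i$. Let $v_0,\dots,v_n$ be the voltages of the first network under the injections $w_0,\dots,w_n$, so that $u_i=v_i-v_0$. Let $d(i,j)$ be the total impedance of the path from $i$ to $j$. Since $2Z_{ij}=d(0,i)+d(0,j)-d(i,j)$, our goal is
$$d'(i,j)=d(i,j)+\lambda(v_i-v_j)^2\qquad(0\le i,j\le n). \tag{2}$$
Node 0 plays no special role in (2). A node with $w_i=0$ can be attached as a leaf to another measured node, by the same line in both networks, without disturbing (2). We treat in this way every measured node not used below. Let $\mathcal Q$ be the open first quadrant.

*Case 1: at most three $w_i$ are nonzero.* Choose distinct nodes $a,b,c$ covering the support, with $w_b,w_c\ne0$. In the first network, join $b$ and $c$ to $a$ by lines of impedance $z=1+\mathbf i$. Taking $v_a=0$, we have $v_b,v_c\neq0$. In the second network, join $a,b,c$ to a hidden node by lines of impedance
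$$\lambda v_bv_c,\qquad z+\lambda v_b(v_b-v_c),\qquad z+\lambda v_c(v_c-v_b).$$
Then (2) holds. All three impedances lie in $\mathcal Q$ when $\lambda$ is a small positive multiple of $z/(v_bv_c)$.

*Case 2: at least four $w_i$ are nonzero.* Partition the support into four nonempty groups $A_1,\dots,A_4$ so that the $w_i$ of each group lie in one half-open quadrant. Then $W_g:=\sum_{i\in A_g}w_i\ne0$.

If $|A_g|\ge2$, the arguments of its $w_i$ span less than $\pi/2$. We can therefore choose $c_g$ with $c_g/w_i\in\mathcal Q$ for all $i\in A_g$. Join each such $i$ to a hidden hub $h_g$ by a line of impedance $c_g/w_i$. If $|A_g|=1$, let $h_g$ be that node and put $c_g=0$. In either case, the injections place every node of $A_g$ at voltage $c_g$ above $h_g$.

On a large circle about the origin, choose distinct points $p_1,\dots,p_4$ such that $\zeta_g:=(p_g-c_g)/W_g\in\mathcal Q$. The nonzero numbers
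$$\pi_2=(p_1-p_2)(p_3-p_4),\quad \pi_3=(p_1-p_3)(p_4-p_2),\quad \pi_4=(p_1-p_4)(p_2-p_3)$$
have real ratios, because concyclic points have real cross-ratios. Two of them therefore have a positive ratio. After a cyclic relabeling of groups $2,3,4$, we may assume $\pi_2/\pi_3>0$. Choose a small $\lambda$ such that $t=\lambda\pi_3$ and $t'=\lambda\pi_2$ lie in $\mathcal Q$.

To complete the first network, join two hidden nodes $x,y$ by a line of impedance $t$. For $g=1,2$, join $h_g$ to $x$ by impedance $\zeta_g$. For $g=3,4$, join $h_g$ to $y$ by impedance $\zeta_g-t(W_3+W_4)/W_g$. With $x$ at voltage zero, every node of $A_g$ has voltage $p_g$.

Write $d_{fg}=d(h_f,h_g)$ and define $d'_{fg}=d_{fg}+\lambda(p_f-p_g)^2$. We have $d_{13}+d_{24}=d_{14}+d_{23}=d_{12}+d_{34}+2t$. Expanding the squares gives
$$d'_{12}+d'_{34}=d'_{14}+d'_{23}=d'_{13}+d'_{24}+2t'.$$
So the $d'_{fg}$ are the path impedances of a tree that pairs $h_1$ with $h_3$ and $h_2$ with $h_4$, and whose middle line has impedance $t'$. Attaching the same groups to the hubs gives a second network satisfying (2). In both networks the four lines leaving the hubs tend to $\zeta_g$ as $\lambda\to0$, so they lie in $\mathcal Q$ for small $\lambda$. ∎

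## IV. IPF with Prescribed Currents

For a fixed tree, (1) is linear in the impedances. This makes prescribed currents behave very differently from prescribed voltages. Below, *generic* means outside a proper algebraic subset.

We use the following theorem of Tutte [15]. Every simple 3-connected cubic graph other than $K_4$ arises from a smaller such graph by subdividing two distinct edges and joining the two new nodes. The same operation produces $K_4$ from the *theta graph*, which has two nodes and three parallel edges. A simple cubic graph is 3-connected if and only if it is 3-edge-connected.

**Lemma 1.** *Let $f$ be a generic $\mathbb C^3$-valued circulation on a simple 3-connected cubic graph. Then every $f_e$ is nonzero. Moreover, if vectors $P_u\in\mathbb C^3$ satisfy $P_u-P_v\in\mathbb Cf_e$ for every edge $e=uv$, then $P$ is constant.*

*Proof.* In a 3-edge-connected graph, each edge lies on a cycle that avoids any other given edge. So the $f_e$ are generically pairwise linearly independent. This proves the first claim, and also the second claim for the theta graph.

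Call an assignment of nonzero vectors $d_e$ to the edges *rigid* if the linear equations $(P_u-P_v)\wedge d_e=0$ have only constant solutions. Rigidity is a Zariski-open condition, and it is unaffected by rescaling any $d_e$. It therefore suffices to exhibit one rigid circulation, which we do by induction along Tutte's construction.

Let $f$ be a generic, hence rigid, circulation on $G$. Subdivide edges $e,e'$ by nodes $x,y$ and add the edge $xy$. Assign $f_e$ to both halves of $e$, and $f_{e'}$ to both halves of $e'$. Assign to $xy$ a vector $d\notin\operatorname{span}(f_e,f_{e'})$.

Any solution $P$ restricts to a solution on $G$, so we may take it to be zero there. Then $P_x\in\mathbb Cf_e$, $P_y\in\mathbb Cf_{e'}$ and $P_x-P_y\in\mathbb Cd$, which force $P_x=P_y=0$. The assignment is thus rigid.

Now add to $f$ a flow $\eta d$ around a cycle through $xy$. After rescaling its value on $xy$, this circulation tends to the rigid assignment as $\eta\to0$. It is therefore rigid for small $\eta\ne0$. ∎

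**Theorem 2.** *Almost every $J\in\mathbb C^{n\times3}$ is universal, and so is almost every $J\in\mathbb R^{n\times3}$.*

*Proof.* By inserting lines of zero impedance, we can represent each network by a tree whose leaves are the measured nodes and whose other nodes have degree 3. Each line splits the leaves into two parts. Let $I_i\in\mathbb C^3$ be the row vector of currents at leaf $i$, so that $\sum_iI_i=0$.

There are finitely many pairs $T,T'$ of such trees. It suffices to prove the following for each pair and generic $I$: if complex weights on $T$ and $T'$ give the same leaf voltages, then each split has the same weight in both trees, absent splits having weight zero. We use induction on the number of leaves.

With three leaves, both trees are stars. The weight differences satisfy $\delta_0I_0=\delta_1I_1=\delta_2I_2$, so they vanish. Now suppose there are at least four leaves.

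*Case 1: the trees share a split $A|B$ with $|A|,|B|\ge2$.* In both trees, replace the $B$ side by a single leaf $b$ with current $I_B=\sum_{i\in B}I_i$. The currents of the smaller trees are again generic, and the voltages $V_i$ and $V_i'$ agree on $A$.

For any weighted tree, the $3\times3$ matrix $\sum_iI_i^TV_i=J^TZJ$ is symmetric. Hence $I_B^T(V_b-V_b')$ is symmetric, which means that $V_b-V_b'$ is a multiple of $I_B$. Adjusting the weight of the line at $b$ in one tree therefore makes all voltages agree. By induction, all splits strictly on the $A$ side have equal weights.

The same holds on the $B$ side. The remaining weight difference $\delta$, on $A|B$ itself, satisfies $\delta I_B=0$ and so vanishes.

*Case 2: the trees share no such split.* Glue $T$ to $T'$ at the leaves, merging the two lines at each leaf into one *leaf edge*. The result is a cubic graph $G$. It is simple, because parallel edges would give a shared split.

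To see that $G$ is 3-edge-connected, consider a cut with $k$ interior lines of $T$ and $k'\le k$ interior lines of $T'$, where $k+k'\le2$.

- If $(k,k')=(0,0)$, the cut contains all leaf edges.
- If $(k,k')=(1,0)$, it contains at least two leaf edges, since both parts of $T$ carry at least two leaves.
- If $(k,k')=(2,0)$, it contains at least one, since all three parts of $T$ carry a leaf.
- If $(k,k')=(1,1)$, it contains at least one, since the two splits differ.

The line currents of $T$, together with the reversed line currents of $T'$, form a circulation $f$ on $G$. The map $I\mapsto f$ is a linear bijection onto the space of circulations, so $f$ is generic.

The voltage difference across an edge $e$ is a multiple of $f_e$. Up to sign, the multiplier is the weight of the line if $e$ is interior, and the difference of the two weights if $e$ is a leaf edge. By Lemma 1, all multipliers vanish. ∎

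## V. IPF with Noisy Measurements

**Assumption 2.** Every line satisfies $1\le|z_S|\le\Lambda$ for a fixed $\Lambda\ge3$, and the currents satisfy $\|J\|_{\max}\le1$.

The *amplification* $\kappa(J)$ is the least $\kappa\in[0,\infty]$ such that
$$\max_S|z_S-z_S'|\le\kappa\,\|(Z-Z')J\|_{\max} \tag{3}$$
for all pairs of networks satisfying Assumptions 1 and 2. It is infinite if two of these networks give the same voltages. Let $\kappa(n,K)$ be its infimum over admissible $J$.

Suppose each voltage reading has error at most $\varepsilon$. Then any network in the class that fits the readings within $\varepsilon$ has impedance error at most $2\kappa\varepsilon$. It has the correct topology if $2\kappa\varepsilon<1$.

### A. Lower bound

**Theorem 3.** *Let $\|J\|_{\max}\le1$ and $\operatorname{rank}J\le\rho$, where $\rho\ge1$. For each integer $2\le b\le n$ there are $2^{\lfloor n/b\rfloor}$ networks with pairwise different topologies, any two of which satisfy*
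$$\|(Z-Z')J\|_{\max}\le 2b^{3/2}\,2^{-b/(2\rho)}.$$
*Their degrees are at most 5. Their impedances lie in $\{z_0,2z_0,3z_0\}$, where $z_0$ is any prescribed impedance of modulus 1.*

*Proof.* Choose $\lfloor n/b\rfloor$ disjoint blocks of $b$ nodes in $[n]$. A block has $N\ge2^b/b$ subsets $S$ of size $\lfloor b/2\rfloor$. Their sums $J_S$ have max-norm at most $b/2$, and they lie in the row space of $J$, which has real dimension $D\le2\rho$.

Let $d\le b$ be the least max-norm distance between two of these sums. If $d>0$, the open balls of radius $d/2$ around them are disjoint and lie in a ball of radius $b$. Comparing volumes gives $N(d/2)^D\le b^D$. In all cases,
$$d\le2bN^{-1/(2\rho)}\le2b^{3/2}2^{-b/(2\rho)}.$$
Removing the common elements of a closest pair gives disjoint nonempty sets $A,B$ in the block with $\|J_A-J_B\|_{\max}=d$.

Take a binary hierarchy on $[n]$ that contains $A$, $B$ and $A\cup B$ for every block. Delete these sets, except those that are singletons, and give every remaining set the impedance $z_0$. In each block, independently, do one of the following:

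- add $z_0$ to the impedance of $A\cup B$; or
- add $2z_0$ to the impedances of both $A$ and $B$.

Every node then has at most four children. The set $A\cup B$ is a cluster under the first choice only, so all the topologies differ. As in Example 1,
$$2\,\mathbf 1_A\mathbf 1_A^T+2\,\mathbf 1_B\mathbf 1_B^T-\mathbf 1_{A\cup B}\mathbf 1_{A\cup B}^T=(\mathbf 1_A-\mathbf 1_B)(\mathbf 1_A-\mathbf 1_B)^T.$$
Changing the choice in a block therefore changes only that block's rows of $ZJ$, and changes each entry by at most $d$. ∎

**Example 2.** Suppose the current profiles of $n=1000$ customers are bounded by 1 and span a space of dimension 10. However long the record is, there are two topologies, with impedance magnitudes between 1 and 3, whose voltages agree within $10^{-10}$ throughout.

### B. A matching upper bound

**Theorem 4.** *There is a constant $C$, depending only on $\Lambda$, with the following property. Let $C\le K\le n$, and let $\Gamma\in\mathbb R^{n\times K}$ have independent standard Gaussian entries. With probability at least $1-1/n$, the matrix $J=\Gamma/\|\Gamma\|_{\max}$ satisfies*
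$$\kappa(J)\le n^C2^{Cn/K}.$$

A direct covering of all differences $Z-Z'$ is too costly. For example, moving one leaf along a long feeder changes order $n$ clusters, yet changes $Z$ by a matrix of rank two. We instead find a part of the row space of $Z-Z'$ whose dimension is proportional to the number of clusters needed to describe it. We then show that Gaussian currents detect every such part, and we control the subtrees on which the two networks are compatible.

Put $L=12000\lceil\Lambda\rceil$, $\ell=36L^2$ and $R=n2^{n/K}$. We assume $n\ge K\ge5\Lambda\ell$. Implied constants depend only on $\Lambda$.

*1) Comparing two trees*

**Lemma 2.** *Let $\mathcal L,\mathcal L'$ be laminar families on a finite set $E$ with $|E|\ge2$, with weights $\omega_S,\omega'_S\in[1,2\Lambda]$. Suppose any two points are separated by a set that belongs to exactly one of the families. Put*
$$\Delta=\sum_{S\in\mathcal L}\omega_S\mathbf 1_S\mathbf 1_S^T-\sum_{S\in\mathcal L'}\omega'_S\mathbf 1_S\mathbf 1_S^T.$$
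*Then there are $r\ge1$ and $F\in\{0,\pm1\}^{E\times r}$ with zero column sums such that $\sigma_r(F^T\Delta)\ge1/2$, and $F^T\mathbf 1_S\neq0$ for at most $\ell r$ sets $S\in\mathcal L\cup\mathcal L'$.*

*Proof.* *Case 1: some two points $a,b$ are separated by at most $6L$ sets.* Take the single column $f=e_a-e_b$. Write $\Delta f=\phi-\phi'$, with one term for each family. By symmetry, we may assume that some $S\in\mathcal L\setminus\mathcal L'$ contains $a$ but not $b$.

In each family, the sets separating $a$ from $b$ form two chains with disjoint unions, one around $a$ and one around $b$. It follows that, for some $c\ge0$, we have $\phi\ge c+1$ on $S$ and $\phi\le c$ off $S$. It also follows that, for $\tau>0$, the set $\{\phi'>\tau\}$ is empty or belongs to $\mathcal L'$.

If $\|\phi-\phi'\|_{\max}<1/2$, then $S=\{\phi'>c+1/2\}\in\mathcal L'$, a contradiction. Hence $\|\Delta f\|\ge1/2$.

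*Case 2: any two points are separated by more than $6L$ sets.* Call a set *high* in its family if it is the largest member of a chain of $L+1$ distinct sets of that family, and *low* otherwise. A point lies in at most $L$ low sets of each family, so high sets exist. By symmetry, assume that $\mathcal L$ has $h\ge1$ high sets and that $\mathcal L'$ has at most $h$.

We first find $t\ge h/(3L+3)$ chains $S_0\subsetneq\dots\subsetneq S_L$ in $\mathcal L$ with these properties:

- no two chains share a set;
- their *regions* $S_L\setminus S_0$ are disjoint;
- a high set of $\mathcal L$ outside a chain never separates two points of that chain's region.

Let $p$ be the number of minimal high sets of $\mathcal L$. If $p\ge h/(3L+3)$, take one chain with each of these as its largest member. Otherwise, divide the inclusion forest of high sets into at most $2p$ paths, in which every set except the lowest has exactly one high child. Cutting these paths into segments of $L+1$ consecutive sets gives at least $h/(L+1)-2p\ge h/(3L+3)$ chains with the required properties.

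In each chain, choose one *terminal* from $S_k\setminus S_{k-1}$ for each $k=1,\dots,L$. Two terminals of the same region are separated by at most $3L$ sets of $\mathcal L$, namely at most $2L$ low sets and $L$ sets of the chain.

Next, pair up the $tL$ terminals so that each set of $\mathcal L'$ separates at most one pair. To do so, process the sets of $\mathcal L'$ in order of size, followed by $E$. In each set, pair the unpaired terminals until at most one remains.

At most $h/L\le4t$ pairs are separated by more than $L$ high sets of $\mathcal L'$. Discarding them leaves at least $tL/3$ pairs, each separated by at most $3L$ sets of $\mathcal L'$. By the hypothesis of Case 2, each remaining pair joins two different regions.

Color the regions red and blue so that at least half of these pairs join different colors; a random coloring achieves this on average. Keep only those pairs. Let $m_g\le L$ be the number of kept pairs meeting the red region $g$. Since $\sum_gm_g\ge tL/6$, there are $r\ge t/12$ red regions with $m_g\ge L/12$.

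For each of these $r$ regions, let the corresponding column of $F$ be $\sum(e_a-e_b)$, summed over the kept pairs $\{a,b\}$ with $a$ in that region. For $x\in\mathbb R^r$ put $f=Fx$, so that $\|f\|^2=2\sum_gm_gx_g^2$.

Within region $g$, the vector $f$ equals $x_g$ at $m_g$ terminals and vanishes elsewhere. Thus $f(S_0),\dots,f(S_L)$ run through an arithmetic progression with $m_g+1$ terms and step $x_g$. Their squares sum to at least $m_g^3x_g^2/12$. On the other hand, each set of $\mathcal L'$ separates at most one pair, and each kept pair is separated by at most $3L$ such sets. Therefore
$$f^T\Delta f\ \ge\ \sum_gm_gx_g^2\Big(\frac{m_g^2}{12}-6\Lambda L\Big)\ \ge\ \Big(\frac{L^2}{1728}-6\Lambda L\Big)\frac{\|f\|^2}{2}\ \ge\ \frac{\|f\|^2}{2}.$$
Hence $\|\Delta Fx\|\ge\|f\|/2\ge\|x\|/2$, which gives $\sigma_r(F^T\Delta)\ge1/2$.

Finally, a set with $F^T\mathbf 1_S\ne0$ contains a terminal. Counting high and low sets separately, there are at most $2h+2L^2t\le3L^2t\le\ell r$ such sets. ∎

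*2) Properties of Gaussian currents*

For real $m\in[1,n]$, define
$$\theta_m=\big(n^3(3en/m)^m\big)^{-1/(K-2)}.$$
This is a decreasing function of $m$. Put $\eta=R^{-2(\ell+5)}$, and write $\Gamma_S=\mathbf 1_S^T\Gamma$.

**Lemma 3.** *With probability at least $1-1/n$, all of the following hold.*

*(a) $\|\Gamma\|_{\max}\le n$, and $\|\Gamma_S\|\ge R^{-2}$ for every nonempty $S$.*

*(b) If $A,B,D$ are disjoint sets of total size $m$ and $A\ne\emptyset$, then the distance from $\Gamma_A$ to $\operatorname{span}(\Gamma_B,\Gamma_D)$ is at least $\theta_m\|\Gamma_A\|$.*

*(c) Let $1\le r\le n$ and $W=F^T\sum_{k=1}^{\ell r}c_k\mathbf 1_{S_k}\mathbf 1_{S_k}^T$, where $F\in\{0,\pm1\}^{n\times r}$, $S_k\subseteq[n]$ and $c_k\in[-2\Lambda,2\Lambda]$. If $\sigma_r(W)\ge1/2$, then $\|W\Gamma\|_{\max}\ge\eta$.*

*Proof.* By a union bound, (a) fails with probability at most $2n^2e^{-n^2/2}+2^nR^{-2K}$.

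For (b), the vector $\Gamma_A$ is an isotropic Gaussian independent of $\Gamma_B$ and $\Gamma_D$. The squared sine of its angle to a fixed plane has the distribution $\mathrm{Beta}((K-2)/2,1)$. So a given triple fails with probability at most $\theta_m^{K-2}$. There are at most $3^m\binom nm\le(3en/m)^m$ triples of total size $m$. Hence (b) fails with probability at most $n^{-2}$.

For (c), round each $c_k$ toward zero to a multiple of $\eta/(\ell n^4)$, obtaining a matrix $\hat W$. Each entry changes by at most $\eta/n^2$, so $\sigma_r(\hat W)\ge1/4$. If (a) holds, we also have $\|(W-\hat W)\Gamma\|_{\max}\le\eta$. It therefore suffices to exclude $\|\hat W\Gamma\|_{\max}\le2\eta$ for all such $\hat W$.

For fixed $\hat W$, the $K$ columns of $\hat W\Gamma$ are independent Gaussian vectors with densities at most $(4/\sqrt{2\pi})^r$. The excluded event thus has probability at most $(7\eta)^{rK}$. Summing over $F$, the sets and the rounded coefficients gives at most $\sum_{r\ge1}\beta^r$, where
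$$\beta=3^n2^{n\ell}\Big(\frac{5\Lambda\ell n^4}{\eta}\Big)^{\ell}(7\eta)^K\le2^{n(\ell+2)}n^{4K}\eta^{K/2}\le2^{-3n}.$$
Here we used $n\ge K\ge5\Lambda\ell$ and $R^K=n^K2^n$. The three failure probabilities sum to less than $1/n$. ∎

*3) Error propagation in a common subtree*

**Lemma 4.** *Suppose (a) and (b) hold. Let $P\subseteq[n]$ be nonempty, let $x_P\in\mathbb R^K$, and let $\delta_S$ be real weights on a laminar family of proper subsets of $P$. If*
$$\Big\|x_P+\sum_{S\ni i}\delta_S\Gamma_S\Big\|\le\varepsilon\quad\text{for all }i\in P,$$
*then $\|x_P\|$ and all $|\delta_S|$ are at most $R^{O(1)}\varepsilon$.*

*Proof.* Extend the family to a binary hierarchy on $P$, using zero weights. For each member $S$, put
$$x_S=x_P+\sum_{S\subseteq S'\subsetneq P}\delta_{S'}\Gamma_{S'}.$$
For real $m\in[1,n]$, let $\mu(m)=\max_{|S|\le m}\|x_S\|$. By hypothesis, $\mu(m)\le\varepsilon$ for $m<2$.

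Suppose $2\le|S|\le m$, and let $S$ have children $A,B$ with $|A|\le|B|$. Let $D$ be a smallest child of $B$, or $B$ itself if $B$ is a singleton. Then $|A|,|D|\le m/2$, and
$$x_A-x_D\in\delta_A\Gamma_A+\operatorname{span}(\Gamma_D,\Gamma_{B\setminus D}).$$
By (b), $\|\delta_A\Gamma_A\|\le2\mu(m/2)/\theta_m$. Since $x_S=x_A-\delta_A\Gamma_A$, we obtain $\mu(m)\le3\mu(m/2)/\theta_m$. Moreover,
$$\sum_{0\le j\le\log_2n}\ln\frac1{\theta_{n/2^j}}\le\frac{O(\log^2n)+n\sum_{j\ge0}2^{-j}\ln(3e\,2^j)}{K-2}=O(n/K).$$
Iterating gives $\mu(n)\le3^{\log_2n}2^{O(n/K)}\varepsilon\le R^{O(1)}\varepsilon$.

Finally, $\delta_S\Gamma_S$ is the difference between $x_S$ and the corresponding vector of the parent of $S$. By (a), $|\delta_S|\le2R^2\mu(n)$. ∎

*4) Proof of Theorem 4*

Fix $\Gamma$ as in Lemma 3. Take two networks satisfying Assumptions 1 and 2, and put $\varepsilon=\|(Z-Z')\Gamma\|_{\max}$. We show that
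$$\max_S|z_S-z_S'|\le R^{O(1)}\varepsilon. \tag{4}$$
This suffices, because normalizing $\Gamma$ costs at most a further factor $n$. Call a cluster *crossing* if it crosses a cluster of the other network.

*Case 1: no cluster is crossing.* The clusters of the two networks then form a single laminar family. Let $\delta_S$ be the real part of $z_S-z_S'$, and apply Lemma 4 with $P=[n]$ and $x_P=\delta_P\Gamma_P$. Together with (a), this gives $|\delta_S|\le R^{O(1)}\varepsilon$ for all $S$. The imaginary parts are treated in the same way, which proves (4).

*Case 2: some cluster is crossing.* Give each line the weight $\omega_S=\operatorname{Re}z_S+\operatorname{Im}z_S\in[1,2\Lambda]$, and define $\omega_S'$ likewise. Put $\delta_S=\omega_S-\omega_S'$ and $\Delta=\sum_S\delta_S\mathbf 1_S\mathbf 1_S^T$. Since $\Gamma$ is real, $\|\Delta\Gamma\|_{\max}\le2\varepsilon$.

Among $[n]$ and the non-crossing clusters, choose a minimal set $X$ that contains a crossing cluster. Let $\mathcal F$ be the family of crossing clusters inside $X$. Partition $X$ into *atoms*, placing two points in the same atom when no member of $\mathcal F$ separates them.

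Each member of $\mathcal F$ belongs to only one network, since a shared cluster crosses nothing. It also crosses another member of $\mathcal F$, so it is a union of at least two atoms. By the minimality of $X$, a non-crossing cluster properly inside $X$ contains no member of $\mathcal F$. It is therefore contained in or disjoint from each member, and so lies within one atom. In particular, the clusters within an atom form a laminar family.

Let $\tilde\Delta$ be the part of $\Delta$ contributed by $\mathcal F$ and by the clusters that are equal to atoms. For $i$ in an atom $P$, row $i$ of $\Delta\Gamma$ equals
$$x_P+\sum_{i\in S\subsetneq P}\delta_S\Gamma_S,\qquad\text{where}\quad x_P=\sum_{S\supseteq X}\delta_S\Gamma_S+e_i^T\tilde\Delta\Gamma. \tag{5}$$
The vector $x_P$ depends only on $P$, and Lemma 4 gives $\|x_P\|\le R^{O(1)}\varepsilon$.

Let $E$ contain one point of each atom. The clusters that make up $\tilde\Delta$, restricted to $E$, satisfy the hypotheses of Lemma 2. Pad the resulting matrix $F$ with zero rows and put $W=F^T\tilde\Delta$. The columns of $W$ indexed by $E$ form the matrix in Lemma 2, so $\sigma_r(W)\ge1/2$. At most $\ell r$ clusters contribute to $W$. By (c), $\|W\Gamma\|_{\max}\ge\eta$.

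The columns of $F$ sum to zero, so the term $\sum_{S\supseteq X}\delta_S\Gamma_S$ in (5) cancels. Each row of $W\Gamma$ is therefore a signed sum of at most $n$ of the vectors $x_P$. Hence $\eta\le R^{O(1)}\varepsilon$, that is, $\varepsilon\ge R^{-O(1)}$. Since $|z_S-z_S'|\le2\Lambda$, inequality (4) follows. ∎

### C. The trade-off between snapshots and precision

**Corollary 1.** *Under Assumptions 1 and 2, with $C$ as in Theorem 4,*
$$\frac{2^{n/(2K)}}{2n^{3/2}}\ \le\ \kappa(n,K)\ \le\ n^C2^{Cn/K}\qquad(C\le K\le n).$$
*In particular, $\log\kappa(n,K)=\Theta(n/K)$ for $C\le K\le n/(8\log_2n)$. Amplification polynomial in $n$ is achievable if and only if $K=\Omega(n/\log n)$.*

*Proof.* Apply Theorem 3 with $b=n$ and $\rho=K$. The two networks differ by at least 1 in some $z_S$, so (3) gives the lower bound for every $K$. The upper bound is Theorem 4. The remaining claims follow by taking logarithms and noting that $\kappa(n,K)$ does not increase with $K$. ∎

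**Remark 1.** The networks in Theorems 1 and 3 depend on the excitation. These theorems therefore limit guarantees of the kind proved in [1], in which one excitation serves all networks. They do not rule out better performance from adaptive probing, or from random probing of a single fixed network.

**Remark 2.** Theorem 4 concerns the information contained in the data. Its constant is large, and we do not claim an efficient reconstruction algorithm.

## VI. Conclusions

We have determined how far the excitation hypothesis of [1] can be weakened for radial networks with hidden nodes when the guarantee must hold for all networks. A condition on the relative voltages alone must require full rank. A condition on the currents can be met with three snapshots if the data are exact. For impedances in a fixed range, polynomial sensitivity to bounded errors requires currents of rank at least of order $n/\log n$, and Gaussian currents attain this order.

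Questions left open include the exact constant in the exponent of Corollary 1, a polynomial-time algorithm attaining the trade-off, and the corresponding limits for adaptive probing and three-phase networks.
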